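# Sharp Smoothed Complexity of Averaged Operator Splitting, with Application to Distributed Load-side Frequency Control with Nonsmooth Costs

Claude

*Autonomous unpublished manuscript*

**Abstract.** Operator splitting turns nonsmooth problems such as optimal load control into Lipschitz dynamics, but the general guarantee on its residual is only $O(1/\sqrt t)$. This paper determines the rate when the linear data are slightly random. Consider any maximal monotone inclusion in $\mathbb R^m$ whose right-hand side has an independent isotropic Gaussian component of standard deviation $\sigma$. On the event that a solution lies within distance $R$ of the initial state, the proximal point iteration reaches residual $\varepsilon$ in $O\big((1+mR^2/\sigma^2)\log(2+\sigma/\varepsilon)\big)$ expected steps. On the same event it converges linearly almost surely, with an explicit tail bound on the rate. The same holds for additively perturbed averaged iterations with a fixed averaging constant, and for the associated flows. No smoothness, strong convexity or polyhedrality is needed, and the factor $mR^2/\sigma^2$ cannot be improved for this class. Three-operator splitting and the primal-dual hybrid gradient method are covered when both linear costs and offsets are perturbed. As an application, we obtain an exponentially convergent distributed load controller for arbitrary convex costs on a linearized network. This requires that a saddle point exists and that injections, marginal costs, line tariffs and background flows are all perturbed.

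## I. Introduction

Load-side frequency control adjusts flexible demand so that the nominal frequency is restored at least cost, within load and line limits. A common design writes this task as an optimal load control (OLC) problem and runs a distributed primal-dual algorithm on it [1], [2]. Storage losses, tiered prices and disruption penalties make the costs nonsmooth. Wang, Liu, Cao and Chow [3] used operator splitting to obtain a continuous controller for such costs, the distributed proximal primal-dual (DPPD) algorithm. Assuming strong convexity, they gave a rate of $O(1/\sqrt t)$ along a sequence of times, and they left a linear rate as future work.

The same gap appears throughout operator splitting, and the existing routes to a linear rate fall into three groups.

The first group assumes structure. Examples are smooth strongly convex costs without capacity limits [2], polyhedral terms or range conditions [4], linear programs [5], and regularity conditions at the solution [6], [7]. The rates depend on constants of the instance, such as Hoffman constants, which can be arbitrarily bad. Strong convexity alone does not suffice [7].

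The second group is generic. A maximal monotone operator is differentiable almost everywhere in the interior of its domain [8]. Together with [9, Theorem 2], this gives eventual linear convergence of the proximal point method for almost every solvable right-hand side; see [10] for related semialgebraic results. These arguments give no bound on the rate or on the time at which it sets in.

The third group uses random instances, as in smoothed analysis [11]. Polynomial bounds with a factor $\log(1/\varepsilon)$ are known, with high probability, for matrix games whose payoff entries are all perturbed [12] and for a restarted method on random linear programs [13]. Both results use a polyhedral problem and a random matrix.

In load control, however, the matrix is a fixed network and the costs are arbitrary convex functions. What is uncertain is the linear data, such as injections and prices. In this paper, we show that randomness in the linear data is enough, for every monotone problem and without restarts, and we find the exact order of the resulting complexity. Let $\kappa=\sqrt m\,R/\sigma$. The main contributions are as follows.

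1) On the event that a solution lies within distance $R$, and outside an event of probability $\delta$, a Gaussian-perturbed monotone inclusion satisfies an error bound with constant $O(\kappa/\delta)$ on a ball of radius $R$.

2) Under the same conditions, averaged splitting with fixed relaxation converges linearly from the first step, with time constant $O((1+\kappa^2)/\delta)$. Its expected cost per halving of the residual is $O(1+\kappa^2)$. For $\kappa\ge1$ and $m\ge2$, a bilinear example matches the mean, and matches the tail for small $\delta$. For operators with bounded domain, the mean bound has a dimension-free form.

3) We apply these results to nonsmooth OLC without strong convexity, to three-operator splitting, to conic programs and to matrix games. In each case the matrix and the nonlinear terms are left unperturbed.

The proof compares two volumes. An orbit of an averaged map fills space at most two-dimensionally, so a slow orbit occupies a large volume. On the other hand, the approximate solutions of a randomly shifted monotone inclusion occupy a small volume on average. Several ideas are borrowed. Volume estimates through Minty's parametrization appear in [14], and stability of minimizers under random linear terms appears in [15]. The use of Hopf's theorem to control the dimension in a maximal inequality comes from [16]. Summing over pairs of iterates is a device of nonlinear ergodic theory [17].

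The rest of the paper is arranged as follows. Section II collects preliminaries. Section III states the network model and the OLC problem. Section IV gives the algorithm and the general splitting model. Section V contains the main results, and Section VI treats sharpness and further cases. Section VII concludes.

*Notations*: $\|\cdot\|$ is the Euclidean or spectral norm, and $\mathbb B(z,R)$ is a closed ball. The density of $N(0,v^2I)$ on $\mathbb R^m$ is $\phi_v$, and $\zeta\sim N(0,I)$. The projection onto a closed convex set $\mathcal X$ is $\mathcal P_{\mathcal X}$, and its normal cone is $\mathcal C_{\mathcal X}$. The letter $c$ denotes a positive absolute constant that may change between occurrences.

## II. Preliminaries

### A. Monotone and Proximal Operators

The following facts can be found in [18]. A map $G$ is firmly nonexpansive if $\langle Gz-Gz',z-z'\rangle\ge\|Gz-Gz'\|^2$. A map is $\alpha$-averaged, with $\alpha\in(0,1)$, exactly when it equals $I-2\alpha G$ for such a $G$. A firmly nonexpansive map on $\mathbb R^m$ is maximal monotone.

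Let $F$ be maximal monotone. Its graph is closed, and each set $F^{-1}(\xi)$ is convex. The resolvent $J_F=(I+F)^{-1}$ is defined everywhere, and both $J_F$ and $I-J_F$ are firmly nonexpansive. If $F$ has a zero, the iterates of $J_F$ converge to one. If $\operatorname{dom}F$ meets the interior of $\mathcal X$, then $F+\mathcal C_{\mathcal X}$ is maximal monotone. For a closed proper convex $f$, we write $\mathbf{prox}_f=J_{\partial f}$.

### B. Gaussian Volume and a Maximal Inequality

The Wills functional and the Gaussian width of $Z\subset\mathbb R^m$ are
$$W(Z)=\int\sup_{x\in Z}\phi_1(w-x)\,dw,\qquad \operatorname{gw}(Z)=\mathbb E\sup_{x\in Z}\langle\zeta,x\rangle ,$$
with $W(\emptyset)=0$. The functional $W$ is translation invariant and increasing in $Z$. For nonempty bounded $Z$, the McMullen–Vitale inequality [19] states that
$$W(Z)=\mathbb E\exp\sup_{x\in Z}\big(\langle\zeta,x\rangle-\tfrac12\|x\|^2\big)\le e^{\operatorname{gw}(Z)}.\tag{1}$$

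We also need a lower bound. If $p_1,\dots,p_N\in Z$, then
$$N\le W(Z)\,\max_i\sum_{j}e^{-\|p_i-p_j\|^2/8}.\tag{2}$$
To see this, put $\psi_i=\phi_1(\cdot-p_i)$ and integrate $\sum_i\psi_i\le(\max_i\psi_i)^{1/2}\sum_i\psi_i^{1/2}$. The Cauchy–Schwarz inequality gives $N^2\le W(Z)\sum_{i,j}\int\sqrt{\psi_i\psi_j}$, and $\int\sqrt{\psi_i\psi_j}=e^{-\|p_i-p_j\|^2/8}$.

Finally, let $\mathsf P$ be a Markov operator that preserves a probability measure, and let $\psi\ge0$ be integrable. Hopf's maximal inequality [20, Section 1.6] states that, for $a>0$,
$$\mathbb P\Big(\sup_{N\ge1}\frac1N\sum_{i=0}^{N-1}\mathsf P^i\psi>a\Big)\le\frac{\mathbb E\psi}{a}.\tag{3}$$

## III. System Model and Problem Statement

### A. Power network model

Consider a connected network with $n\ge2$ buses and $l$ lines. Let $C$ be its incidence matrix, $B$ the positive diagonal matrix of susceptances, and $L=CBC^T$. As in [1]–[3], the linearized swing equations are
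$$\dot\theta=\omega,\qquad M\dot\omega=P^{in}-d-D\omega-L\theta .\tag{4}$$
Here $\theta$, $\omega$, $d$ and $P^{in}$ are the deviations of the angles, frequencies, controllable loads and injections. The matrices $M$ and $D$ are diagonal. We have $D_i>0$ at every bus, $M_i>0$ at generator buses and $M_i=0$ at load buses. The line flows are $BC^T\theta+P^0$, where $P^0$ is a background flow.

### B. Problem statement

Let $\Pi=[\underline P,\overline P]\subset\mathbb R^l$ be the box of line limits. With marginal cost offsets $q$ and line tariffs $\tau$, the OLC problem is
$$\begin{aligned}\min_{d,\theta}\quad&\sum_if_i(d_i)+q^Td+\tau^TBC^T\theta\\ \text{s.t.}\quad&d+L\theta=P^{in},\qquad BC^T\theta+P^0\in\Pi .\end{aligned}\tag{5}$$
The capacity limits of load $i$ are encoded in $\operatorname{dom}f_i$.

***Assumption 1*** (Convexity): Each $f_i$ is closed, proper and convex.

***Assumption 2*** (Random data): The entries of $q,\tau,P^{in},P^0$ are independent Gaussian variables, with arbitrary means and variances at least $\sigma_0^2>0$.

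*Remark 1:* The data are drawn once and then held fixed, and the goal is the exact optimum for the realized data. Each bus knows its own data and those of its lines. In particular, $P_i^{in}$ is known, as in [3].

## IV. Algorithm Design

### A. Reformulation

Consider a saddle function
$$g_1(u)-\langle\xi_u,u\rangle+\langle y,Ku+\xi_y\rangle-g_2(y),\tag{6}$$
where $g_1,g_2$ are closed, proper and convex. With $z=(u,y)$ and $\xi=(\xi_u,\xi_y)$, its saddle points are the solutions of $\xi\in F(z)$ for the maximal monotone operator
$$F(u,y)=\big(\partial g_1(u)+K^Ty,\ \partial g_2(y)-Ku\big).$$

The Lagrangian of (5) has this form. Following [1], introduce a virtual angle $\hat\theta\in\mathbf 1^\perp$, and set $u=(d,\hat\theta)$ and $y=(\mu,\nu)$. Take
$$g_1=\sum_if_i(d_i),\qquad g_2=\max_{P\in\Pi}\nu^TP,\qquad K=\begin{bmatrix}I&L\\0&BC^T\end{bmatrix},$$
and $\xi=(-q,\,-CB\tau,\,-P^{in},\,P^0)$. The dimension is $m=3n+l-1$.

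### B. Distributed Algorithm

Fix $\gamma>0$ with $\gamma\|K\|\le\frac12$. The primal-dual hybrid gradient (PDHG) map [21] sends $z$ to $\bar z=(\bar u,\bar y)$, where
$$\begin{aligned}\bar u&=\mathbf{prox}_{\gamma g_1}(u-\gamma K^Ty+\gamma\xi_u),\\ \bar y&=\mathbf{prox}_{\gamma g_2}\big(y+\gamma K(2\bar u-u)+\gamma\xi_y\big).\end{aligned}\tag{7}$$
The controller is the flow $\dot z=\bar z-z$. For (5) it reads
$$\begin{aligned}\dot d_i&=\mathbf{prox}_{\gamma f_i}\big(d_i-\gamma(q_i+\mu_i)\big)-d_i,\\ \dot{\hat\theta}&=-\gamma\big(L\mu+CB(\nu+\tau)\big),\\ \dot\mu&=\gamma\big(d+2\dot d+L(\hat\theta+2\dot{\hat\theta})-P^{in}\big),\\ \dot\nu&=\gamma\big(\hat P-\mathcal P_\Pi(\hat P+\nu/\gamma)\big),\end{aligned}\tag{8}$$
where $\hat P=BC^T(\hat\theta+2\dot{\hat\theta})+P^0$.

*Remark 2:* The vector field is Lipschitz and is evaluated through exchanges between neighbors. Each proximal step is a scalar problem. Like DPPD, (8) is a proportional-derivative protocol. It is a different algorithm, and no rate is claimed here for DPPD itself.

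### C. General Splitting Model

Let $F$ be any maximal monotone operator on $\mathbb R^m$, and consider the inclusion $\xi\in F(z)$. We allow two residual maps:
$$r(z)=J_F(z+\xi)-z,\tag{9a}$$
$$r(z)=\xi-F(z),\quad\text{if $F$ is firmly nonexpansive.}\tag{9b}$$
In both cases the zeros of $r$ are the solutions. For $\lambda\in(0,2)$, we study
$$z_{k+1}=z_k+\lambda r_k,\quad r_k=r(z_k),\qquad\text{and the flow}\quad\dot z=r(z).\tag{10}$$
Case (9a) is the relaxed proximal point method. Case (9b) contains every iteration $z_{k+1}=Tz_k+\lambda\xi$ in which $T$ is $(\lambda/2)$-averaged.

***Assumption 3*** (Perturbation): $\xi=b+\sigma\zeta$, where $\sigma>0$ and $b$ is independent of $\zeta$. The operator $F$ and the initial state $z_0$ are deterministic.

Every Gaussian law with covariance at least $\sigma^2I$ can be represented in this way. For $R>0$, define
$$\mathcal A=\{F^{-1}(\xi)\cap\mathbb B(z_0,R)\ne\emptyset\},\qquad\kappa=\frac{\sqrt m\,R}{\sigma},\qquad\chi=\lambda(2-\lambda).$$

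Three properties of (10) will be used. First, $-r$ is firmly nonexpansive, so any two trajectories satisfy
$$\|z_{i+1}-z'_{j+1}\|^2\le\|z_i-z'_j\|^2-\chi\|r_i-r'_j\|^2.\tag{11}$$
In particular, $\|r_k\|$ is nonincreasing.

Second, put $x_k=J_F(z_k+\xi)$ in case (9a) and $x_k=z_k$ in case (9b). Then
$$\xi-r_k\in F(x_k),\qquad\|x_k-z_k\|\le\|r_k\|.\tag{12}$$

Third, suppose that $z^*\in\mathbb B(z_0,R)$ is a solution. Then $\|x_k-z^*\|\le\|z_k-z^*\|$, and (11) gives
$$x_k\in\mathbb B(z^*,R)\subset\mathbb B(z_0,2R),\qquad\chi\sum_k\|r_k\|^2\le R^2.\tag{13}$$
The last inequality is the source of the classical $O(1/\sqrt k)$ rate.

## V. Optimality and Convergence Analysis

### A. Optimality

The first lemma is the known proximal interpretation of PDHG [22].

*Lemma 1:* Let $H=\begin{bmatrix}I&-\gamma K^T\\-\gamma K&I\end{bmatrix}$, so that $\frac12I\preceq H\preceq\frac32I$. In the coordinates $H^{1/2}z$, the residual $\bar z-z$ of (7) has the form (9a). The operator is $\gamma H^{-1/2}FH^{-1/2}$, and the right-hand side is $\gamma H^{-1/2}\xi$.

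*Proof:* The optimality conditions of the two proximal steps combine to $H(z-\bar z)+\gamma\xi\in\gamma F(\bar z)$. Multiply by $H^{-1/2}$. ∎

**Theorem 1:** Under Assumption 1, the equilibria of (8) are the saddle points of the Lagrangian of (5). A load that starts in $\operatorname{dom}f_i$ stays there. If (8) converges exponentially to an equilibrium $(d^*,\hat\theta^*,\mu^*,\nu^*)$, then $\omega\to0$ and $BC^T\theta\to BC^T\hat\theta^*$ exponentially in (4).

*Proof:* The first claim follows from Lemma 1. The second holds because $d_i(t)=e^{-t}d_i(0)+\int_0^te^{s-t}\bar d_i(s)\,ds$ is an average of points of $\operatorname{dom}f_i$.

For the last claim, first set $d=d^*$ in (4). The function $\frac12\omega^TM\omega+\frac12(\theta-\hat\theta^*)^TL(\theta-\hat\theta^*)$ has derivative $-\omega^TD\omega$, and $\omega\equiv0$ forces $L(\theta-\hat\theta^*)=0$. By the invariance principle, this linear system is exponentially stable modulo a common angle. An exponentially decaying input $d-d^*$ therefore produces an exponentially decaying response. ∎

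### B. Convergence

The analysis rests on two lemmas. The first is deterministic. For $s>0$, let
$$I_s=\{k:\ s/2<\|r_k\|\le s\}.$$

*Lemma 2:* Every trajectory of the iteration (10) has the following properties.

1) For any ball of radius $\rho\ge s$, at most $270\rho^2/(\chi s^2)$ indices $k\in I_s$ have $z_k$ in that ball.

2) If $x_k\in Z$ for all $k\in I_s$, then for every $\ell>0$,
$$|I_s|\le\frac{540}{\chi}\Big(1+\frac{8\ell^2}{s^2}\Big)W(Z/\ell).\tag{14}$$

*Proof:* See Appendix A. ∎

The second lemma bounds the volume on the right of (14).

*Lemma 3:* Let Assumption 3 hold. Let $\mathcal X$ be a compact convex set that contains $\operatorname{dom}F$ or whose interior meets $\operatorname{dom}F$. Let $\Lambda>0$ satisfy $\Lambda\ge\operatorname{gw}(\mathcal X)/\sigma$, and put
$$Z_s=\{x\in\mathcal X:\ \operatorname{dist}(\xi,F(x))\le s\},\qquad s_0=\frac{\sigma}{1+\|\zeta\|}.$$

1) For each $s>0$, $W(Z_s/(\Lambda s))$ is bounded by a random variable of mean at most $e^{3/2}$.

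2) For each $\delta\in(0,1)$, there is an event $\mathcal G_\delta$ of probability at least $1-\delta$ with two properties. On it, $(1+\|\zeta\|)^2\le8m/\delta$. Also on it, for every $s\in(0,s_0]$ there is $\ell\in(0,3\Lambda s]$ with $W(Z_s/\ell)\le4e^5/\delta$.

*Proof:* See Appendix B. ∎

Unless stated otherwise, we take $\mathcal X=\mathbb B(z_0,2R)$ and $\Lambda=2\kappa$. These choices are admissible whenever $\mathcal A$ is nonempty. The event $\mathcal G_\delta$ does not depend on $\lambda$.

**Theorem 2:** Under Assumption 3, on $\mathcal A\cap\mathcal G_\delta$ the inclusion $\xi\in F(z)$ has a unique solution $z^*$, and
$$\|x-z^*\|\le\frac{c\kappa}{\delta}\operatorname{dist}(\xi,F(x))\qquad\text{for all }x\in\mathbb B(z^*,R).\tag{15}$$

*Proof:* See Appendix C. ∎

We now state the main result. Let $N_\varepsilon$ be the number of indices with $\|r_k\|>\varepsilon$.

**Theorem 3:** Under Assumption 3, the iteration (10) with either residual map in (9) has the following properties.

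1) On $\mathcal A\cap\mathcal G_\delta$, for all $k\ge0$,
$$\|r_k\|\le c\|r_0\|\exp\Big(-\frac{\delta\chi k}{c(1+\kappa^2)}\Big),\qquad\|z_k-z^*\|\le\frac{c(1+\kappa)}{\delta}\|r_k\|.$$

2) For every $\varepsilon>0$,
$$\mathbb E\big[\chi N_\varepsilon\mathbf 1_{\mathcal A}\big]\le c\,(1+\kappa^2)\log(2+\sigma/\varepsilon).$$

3) In case (9a), suppose that a compact convex set $\mathcal X$ contains $z_0$ and $\operatorname{dom}F$. Then
$$\mathbb E[\chi N_\varepsilon]\le c\Big(1+\frac{\operatorname{gw}(\mathcal X)^2}{\sigma^2}\Big)\log\Big(2+\frac{\operatorname{diam}\mathcal X}{\varepsilon}\Big).$$

The same statements hold for the flow, with $\chi k$, $r_k$ and $\chi N_\varepsilon$ replaced by $t$, $\dot z(t)$ and $T_\varepsilon=\inf\{t:\|\dot z(t)\|\le\varepsilon\}$.

*Proof:* On $\mathcal A$, (12) and (13) show that $x_k\in Z_s$ for all $k\in I_s$.

1) Work on $\mathcal A\cap\mathcal G_\delta$. If $s\le s_0$, then (14) and Lemma 3 give $|I_s|\le c(1+\kappa^2)/(\chi\delta)$. If $s>s_0$, then (13) gives
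$$|I_s|\le\frac{4R^2}{\chi s_0^2}\le\frac{32\kappa^2}{\chi\delta}.$$
Thus every $I_s$ has at most $\bar N=c(1+\kappa^2)/(\chi\delta)$ elements. Taking $s=2^{-j}\|r_0\|$ for $j\ge0$ yields $\|r_k\|\le2^{-\lfloor k/\bar N\rfloor}\|r_0\|$. The distance bound follows from (12) and from (15) at $x=x_k$.

2) Use (14) with $\ell=\Lambda s$. By the first part of Lemma 3,
$$\mathbb E\big[\chi|I_s|\mathbf 1_{\mathcal A}\big]\le540\,e^{3/2}(1+8\Lambda^2)\qquad\text{for every }s>0.\tag{16}$$
By (13), at most $R^2/(\chi\sigma^2)$ indices have $\|r_k\|>\sigma$. Every other index counted by $N_\varepsilon$ lies in some $I_s$ with $s=2^{-j}\sigma>\varepsilon$ and $j\ge0$. Sum (16) over these values of $s$.

3) Here $x_k\in\mathcal X$ always, and $\|r_0\|\le\operatorname{diam}\mathcal X$. Hence (16) holds without the indicator, with $\Lambda=1+\operatorname{gw}(\mathcal X)/\sigma$. Sum over $s=2^{-j}\operatorname{diam}\mathcal X>\varepsilon$.

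For the flow, note that the iteration is Euler's method for a Lipschitz vector field. As $\lambda\downarrow0$, we have $z_{\lfloor t/\lambda\rfloor}\to z(t)$ and $\chi\lfloor t/\lambda\rfloor\to2t$, so statement 1 passes to the limit. If $t<T_\varepsilon$, then $\|r_{\lfloor t/\lambda\rfloor}\|>\varepsilon$ for all small $\lambda$. Hence $T_\varepsilon\le\liminf_{\lambda\downarrow0}\lambda N_\varepsilon$, and Fatou's lemma gives statements 2 and 3. ∎

*Remark 3:* The classical bound is $\chi N_\varepsilon\le R^2/\varepsilon^2$, and $\kappa^2$ is its value at $\varepsilon=\sigma/\sqrt m$. Statement 2 says that, on average, each further halving of the residual costs no more than a constant times $1+\kappa^2$. Inserting (15) into the usual error-bound argument would give only a time constant of order $\kappa^2/\delta^2$, which does not yield statement 2. Lemma 2 supplies the improvement.

**Corollary 1:** Suppose that $\xi$ in (6) is Gaussian with covariance at least $\sigma^2I$. Then statements 1 and 2 of Theorem 3 hold for the PDHG iteration $z_{k+1}=\bar z_k$ and for its flow, with $\sigma$ replaced by $\gamma\sigma$.

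*Proof:* Apply Lemma 1. The change of coordinates alters norms by absolute factors, and the new right-hand side has covariance at least $\frac23\gamma^2\sigma^2I$. ∎

**Corollary 2:** Let Assumptions 1 and 2 hold, and fix the initial state. For almost every realization in which (5) has a saddle point, the closed loop (4), (8) converges exponentially to the nominal frequency and to the optimal loads and flows. Statements 1 and 2 of Theorem 3 hold for (8) with $\sigma^2=\gamma^2\vartheta\sigma_0^2$, that is, with
$$\kappa^2=\frac{(3n+l-1)R^2}{\gamma^2\vartheta\sigma_0^2}.$$
Here $\vartheta$ is the minimum of $1$ and the smallest positive eigenvalue of $CB^2C^T$.

*Proof:* The covariance of $\xi$ on the state space is at least $\vartheta\sigma_0^2I$, so Corollary 1 applies. Let $R\to\infty$ and $\delta\to0$ along sequences, and use Theorem 1. ∎

*Remark 4:* The costs enter these bounds only through the distance $R$ to a saddle point. Their curvature, their kinks and the set of congested lines play no further role. The proof does use all four families of random data, and it does not cover random injections alone.

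## VI. Case Studies

All cases in this section are analytical.

### A. A worst-case instance

**Theorem 4:** Fix $m\ge2$, $R,\sigma>0$ and $\lambda\in(0,2)$. Let $\xi=\sigma\zeta$ and $z_0=0$. For every sufficiently small $\delta>0$, there is a bilinear saddle problem on a cube inside $\mathbb B(0,R)$ with the following property. For some deterministic $c_1>0$, with probability at least $\delta$, the iteration (9a), (10) satisfies
$$\|r_k\|\ge c_1\exp(-2000\,\delta\chi k/\kappa^2)\qquad\text{for all }k.$$
Consequently,
$$\liminf_{\varepsilon\downarrow0}\frac{\mathbb E[\chi N_\varepsilon]}{\log(1/\varepsilon)}\ge\frac{\kappa^2}{2000}.$$

*Proof:* See Appendix D. ∎

*Remark 5:* The order $\kappa/\delta$ in Theorem 2 is also optimal. Take $F=\mathcal C_Q$ with $Q=[-h,h]^m$ and $h=R/\sqrt m$, and let $\xi=\sigma\zeta$. With probability at least $\delta/3$, some coordinate has $|\xi_i|\le\delta\sigma/m$. Setting that coordinate of $z^*$ to zero gives a point at distance $h$ with residual $|\xi_i|$. The ratio is at least $\kappa/\delta$.

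### B. Three-operator splitting

Consider the three-term structure that motivates [3],
$$\min_{x\in\mathbb R^m}\ f_0(x)+f_1(x)+f_2(x-p)-\langle q,x\rangle .$$
The three functions are closed, proper and convex, and $\nabla f_0$ is $(1/\gamma)$-Lipschitz. With $x=\mathbf{prox}_{\gamma f_1}(z)$, the Davis–Yin map is
$$T_{p,q}(z)=z-x+p+\mathbf{prox}_{\gamma f_2}\big(2x-z-\gamma\nabla f_0(x)+\gamma q-p\big).$$
It is $\frac23$-averaged [23]. The case $f_0=0$ is Douglas–Rachford splitting.

**Corollary 3:** Let $p$ and $\gamma q$ be independent Gaussian vectors with covariance $\sigma^2I$. Let $\mathcal A$ be the event that $T_{p,q}$ has a fixed point in $\mathbb B(z_0,R)$. Then statements 1 and 2 of Theorem 3 hold for $z_{k+1}=T_{p,q}(z_k)$, with residual $z_{k+1}-z_k$ and $\chi=8/9$.

*Proof:* Condition on $v=\gamma q-p$. Then $p$ is Gaussian with covariance $\frac12\sigma^2I$, and $T_{p,q}=T_{0,v/\gamma}+p$. This is case (9b) with $\lambda=4/3$ and $\xi=3p/4$. The resulting bounds do not depend on $v$. ∎

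### C. Conic programs and matrix games

Consider $\min\{q^Tu:\ Ku=p,\ u\in\mathcal K\}$, where $K\neq0$ is any matrix and $\mathcal K$ is any closed convex cone. Linear and semidefinite programs are special cases. Perturb only $p$ and $q$, by independent $N(0,\sigma^2)$ entries, and take $\gamma=1/(2\|K\|)$. Let $m$ count the variables and the constraints. By Corollary 1, plain PDHG satisfies
$$\mathbb E[N_\varepsilon\mathbf 1_{\mathcal A}]\le c\Big(1+\frac{m\|K\|^2R^2}{\sigma^2}\Big)\log\Big(2+\frac{\gamma\sigma}{\varepsilon}\Big).$$

For an $m_1\times m_2$ matrix game, let $g_1,g_2$ in (6) be the indicators of the simplices. Perturb only the linear terms in the same way, and start from a feasible point. In the coordinates of Lemma 1, the domain is the convex hull of $m_1m_2$ points of norm at most $\sqrt3$. Its Gaussian width is therefore at most $\sqrt{6\log(m_1m_2)}$. Statement 3 of Theorem 3 gives
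$$\mathbb E[N_\varepsilon]\le c\Big(1+\frac{\|K\|^2\log(m_1m_2)}{\sigma^2}\Big)\log\Big(2+\frac1\varepsilon\Big).$$

## VII. Conclusion

This paper has determined the smoothed complexity of averaged operator splitting under a full-dimensional Gaussian perturbation of the right-hand side. For solutions within distance $R$, with $m\ge2$, $mR^2\ge\sigma^2$ and fixed relaxation, the worst-case expected cost of each further digit of accuracy is of order $mR^2/\sigma^2$. For load control with random linear data, this gives exponential convergence with arbitrary convex costs whenever a saddle point exists. Partial perturbations, nonlinear power flows and dynamics that are not nonexpansive lie outside the present analysis.

## Appendix

### A. Proof of Lemma 2

1) Since $\|r_k\|$ is nonincreasing, $I_s$ is an interval of integers. Call $k\in I_s$ a visit if $z_k$ lies in the given ball. Put
$$p_0=\Big\lceil\frac{16\rho}{\lambda s}\Big\rceil\le\frac{18\rho}{\lambda s}.$$
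Let $k_1<\dots<k_N$ be visits whose consecutive gaps are at least $p_0$. We claim that
$$N\le2+\frac{32\rho}{3(2-\lambda)s}\le\frac{15\rho}{(2-\lambda)s}.\tag{17}$$
A greedy choice of such visits covers all visits by the intervals $[k_i,k_i+p_0)$. So (17) implies statement 1.

To prove (17), assume $N\ge3$. Let $p=k_{a+1}-k_a$ be the smallest gap. By (11),
$$\|z_{k_1+p}-z_{k_a+p}\|\le\|z_{k_1}-z_{k_a}\|\le2\rho .$$
Both $z_{k_a+p}$ and $z_{k_1}$ lie in the ball, so $\|z_{k_1+p}-z_{k_1}\|\le4\rho$. Using (11) again, for every $k\ge k_1$,
$$\Big\|\frac1p\sum_{i=0}^{p-1}r_{k+i}\Big\|=\frac{\|z_{k+p}-z_k\|}{\lambda p}\le\frac{4\rho}{\lambda p}\le\frac s4.\tag{18}$$

Define the variance of a window of $p$ iterates,
$$V_k=\frac1{2p^2}\sum_{i,j=0}^{p-1}\|z_{k+i}-z_{k+j}\|^2 .$$
Summing (11) over all pairs in the window gives
$$V_k-V_{k+1}\ge\chi\Big(\frac1p\sum_{i=0}^{p-1}\|r_{k+i}\|^2-\Big\|\frac1p\sum_{i=0}^{p-1}r_{k+i}\Big\|^2\Big)\ge0 .$$
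For $k_1\le k\le k_N-p$, the window lies in $I_s$. By (18), the decrease is then at least $3\chi s^2/16$. There are at least $(N-2)p$ such values of $k$, so
$$V_{k_1}-V_{k_N}\ge\tfrac3{16}(N-2)\,p\,\chi s^2.\tag{19}$$

On the other hand, $\|z_{k_1+i}-z_{k_N+i}\|\le2\rho$ for all $i\ge0$. The standard deviation of a window is a seminorm, and it is bounded by the largest norm in the window. Hence $\sqrt{V_{k_1}}-\sqrt{V_{k_N}}\le2\rho$. The steps after $k_1$ have length at most $\lambda s$, so $V_{k_1}\le\lambda^2s^2p^2/12$. Therefore
$$V_{k_1}-V_{k_N}\le2\sqrt{V_{k_1}}\cdot2\rho\le2\lambda sp\rho .$$
Comparing this with (19) proves (17).

2) Fix $i\in I_s$ and $v\ge0$. If $j\in I_s$ and $\|x_j-x_i\|^2\le8\ell^2v$, then (12) gives $z_j\in\mathbb B(x_i,\ell\sqrt{8v}+s)$. By statement 1, there are at most $(540/\chi)(1+8\ell^2v/s^2)$ such indices. Integrating this count against $e^{-v}dv$ over $[0,\infty)$ yields
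$$\sum_{j\in I_s}e^{-\|x_i-x_j\|^2/(8\ell^2)}\le\frac{540}\chi\Big(1+\frac{8\ell^2}{s^2}\Big).$$
Now apply (2) to the points $x_k/\ell$, with $k$ in any finite subset of $I_s$. ∎

### B. Proof of Lemma 3

Let $\tilde F=F$ if $\operatorname{dom}F\subset\mathcal X$, and let $\tilde F=F+\mathcal C_{\mathcal X}$ otherwise. Then $\tilde F$ is maximal monotone, its domain lies in $\mathcal X$, and $F(x)\subset\tilde F(x)$ for $x\in\mathcal X$. For $w\in\mathbb R^m$, define the continuous maps
$$X(w)=(\Lambda^{-1}I+\tilde F)^{-1}(w)\in\mathcal X,\qquad S(w)=w-X(w)/\Lambda\in\tilde F(X(w)).$$
For $o\in\mathbb R^m$ and $v>0$, put
$$\Phi(o,v)=\int\phi_v(S(w)-o)\,dw .$$
We establish three properties of $\Phi$.

First, the integrand is at most $\sup_{x\in\mathcal X}\phi_v(w-x/\Lambda-o)$. So $\Phi$ is continuous by dominated convergence, and (1) gives
$$\Phi(o,v)\le W(\mathcal X/(\Lambda v))\le e^{\sigma/v}.\tag{20}$$

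Second, Gaussian convolution gives, for $v'\ge0$,
$$\mathbb E\,\Phi(o+v'\zeta,v)=\Phi\big(o,\sqrt{v^2+v'^2}\big).\tag{21}$$

Third, let $x\in Z_s$, and choose $a\in F(x)$ with $\|a-\xi\|\le s$. Put
$$e_1=S(w)-a,\qquad e_2=(X(w)-x)/\Lambda,\qquad e_3=a-o .$$
Monotonicity gives $\langle e_1,e_2\rangle\ge0$, and hence
$$\|e_1+e_2+e_3\|^2+\|e_3\|^2-\|e_1+e_3\|^2=\|e_2+e_3\|^2+2\langle e_1,e_2\rangle\ge0 .$$
In other words, $\|S(w)-o\|^2\le\|w-x/\Lambda-o\|^2+\|a-o\|^2$. Exponentiate, take the supremum over $x\in Z_s$, and integrate in $w$. This gives
$$W\Big(\frac{Z_s}{\Lambda v}\Big)\le\exp\Big(\frac{(s+\|\xi-o\|)^2}{2v^2}\Big)\Phi(o,v).\tag{22}$$

From now on we condition on $b$.

1) Take $o=\xi$ and $v=s$ in (22). The right-hand side is $e^{1/2}\Phi(\xi,s)$. By (20) and (21),
$$\mathbb E\,\Phi(\xi,s)=\Phi\big(b,\sqrt{\sigma^2+s^2}\big)\le e .$$

2) For $u>0$, define
$$\Psi_u(\zeta)=\Phi\big(b+\sigma e^{-u}\zeta,\ \sigma\sqrt{1-e^{-2u}}\big).$$
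Let $\mathsf P_\Delta$ be the Ornstein–Uhlenbeck operator,
$$\mathsf P_\Delta\psi(\zeta)=\mathbb E_{\zeta'}\,\psi\big(e^{-\Delta}\zeta+\sqrt{1-e^{-2\Delta}}\,\zeta'\big),$$
where $\zeta'$ is an independent copy of $\zeta$. It is a Markov operator that preserves the law of $\zeta$. By (20) and (21), $\mathsf P_\Delta\Psi_u=\Psi_{u+\Delta}$ and $\mathbb E\Psi_u=\Phi(b,\sigma)\le e$.

Put
$$U=\sup_{u>0}\ \min_{u\le u'\le4u}\Psi_{u'} .$$
For $u\ge\Delta>0$ and $N=\lceil u/\Delta\rceil$, the times $i\Delta$ with $N<i\le2N$ lie in $[u,4u]$. Thus
$$\min_{u\le u'\le4u}\Psi_{u'}\le2\cdot\frac1{2N}\sum_{i=0}^{2N-1}\mathsf P_\Delta^i\Psi_\Delta .$$
Apply (3), and then let $\Delta\downarrow0$. This gives $\mathbb P(U>4e/\delta)\le\delta/2$. Also, $\mathbb E(1+\|\zeta\|)^2\le4m$. By Markov's inequality, the event
$$\mathcal G_\delta=\{U\le4e/\delta,\ (1+\|\zeta\|)^2\le8m/\delta\}$$
has probability at least $1-\delta$.

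Finally, let $s\le s_0$ and $u=s^2/\sigma^2$. Then $u\le1$ and $u\|\zeta\|^2\le1$. Choose $u'\in[u,4u]$ with $\Psi_{u'}\le U$, and set
$$o=b+\sigma e^{-u'}\zeta,\qquad v=\sigma\sqrt{1-e^{-2u'}} .$$
Then $0.8s^2\le v^2\le8s^2$, and
$$\frac{\|\xi-o\|^2}{v^2}=\tanh(u'/2)\,\|\zeta\|^2\le2 .$$
The exponent in (22) is therefore at most $1.25+2<4$. With $\ell=\Lambda v\le3\Lambda s$, we obtain $W(Z_s/\ell)\le e^4U\le4e^5/\delta$ on $\mathcal G_\delta$. ∎

### C. Proof of Theorem 2

Fix a solution $z^*\in\mathbb B(z_0,R)$. Let $x\in\mathbb B(z^*,R)$ with $x\ne z^*$, and let $s>0$ satisfy $\operatorname{dist}(\xi,F(x))\le s$. We show that $\|x-z^*\|\le c\kappa s/\delta$.

If $s>s_0$, then $\|x-z^*\|\le R\le Rs/s_0\le\kappa s\sqrt{8/\delta}$, which suffices.

If $s\le s_0$, take $\ell$ from Lemma 3. Starting at $x^0=x$, iterate the resolvent of $(\ell/s)(F-\xi)$. The first step has length at most $\ell$, and so do all later steps by nonexpansiveness. Moreover,
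$$(s/\ell)(x^j-x^{j+1})\in F(x^{j+1})-\xi .$$
The iterates stay in $\mathbb B(z^*,R)$, so they lie in $Z_s$. They converge to a solution, and the segment from that solution to $z^*$ also lies in $Z_s$. Hence $Z_s$ contains a finite chain from $x$ to $z^*$ with steps of length at most $\ell$.

Project this chain onto the line through $z^*$ and $x$, with $z^*$ at the origin and $x$ on the positive side. Let $N=\lfloor\|x-z^*\|/(2\ell)\rfloor$. For each $0\le i<N$, some point $p_i$ of the chain projects into $[2i\ell,(2i+1)\ell]$. Then $\|p_i-p_j\|\ge|i-j|\ell$. Since $\sum_{j\in\mathbb Z}e^{-j^2/8}<7$, inequality (2) gives $N\le7W(Z_s/\ell)$. Also $W(Z_s/\ell)\ge1$, because $Z_s$ is nonempty. Therefore
$$\|x-z^*\|\le2\ell(N+1)\le16\,\ell\,W(Z_s/\ell)\le c\kappa s/\delta .$$

Letting $s$ decrease to $\operatorname{dist}(\xi,F(x))$ proves (15). In particular, $z^*$ is the only solution in $\mathbb B(z^*,R)$. The solution set is convex, so $z^*$ is unique. ∎

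### D. Proof of Theorem 4

Put $h=R/\sqrt m$, $Q=[-h,h]^m$ and $\eta=\sigma/(4m)$. Split the coordinates into sets $\mathcal I_1$ and $\mathcal I_2$ of sizes $\lfloor m/2\rfloor$ and $\lceil m/2\rceil$. Let $\Omega_{ij}=1=-\Omega_{ji}$ for $(i,j)\in\mathcal I_1\times\mathcal I_2$, and let all other entries be zero. Define
$$F=\mathcal C_Q+\beta\Omega,\qquad\beta=\sqrt{4000\,\delta}/\kappa .$$
This is the operator of a bilinear saddle problem on $Q$. Set $\lambda'=\min\{\lambda,2-\lambda\}$ and $k_0=\lceil h/(\lambda'\eta)\rceil$. Take $\delta$ so small that
$$\beta hm\le\eta,\qquad64\beta mk_0\le1.$$
Then $\|\beta\Omega x\|_\infty\le\eta$ for all $x\in Q$.

*The slow event.* For $(i,j)\in\mathcal I_1\times\mathcal I_2$, let $E_{ij}$ be the event on which both of the following hold:

- $|\xi_a|\ge2\eta$ for all $a\ne i,j$.
- There is a point $z^*$ with $z^*_a=h\operatorname{sign}\xi_a$ for $a\ne i,j$ and $z_i^*,z_j^*\in[h/8,h/4]$, such that $\xi_i=\beta(\Omega z^*)_i$ and $\xi_j=\beta(\Omega z^*)_j$.

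On $E_{ij}$, the point $z^*$ is a solution and $|\xi_i|,|\xi_j|\le\eta$. So these events are disjoint.

The first condition has probability at least $0.6$, by a union bound. Given the other coordinates, the second condition places $(\xi_i,\xi_j)$ in a square of side $\beta h/8$ inside $[-\eta,\eta]^2$. The density there exceeds $1/(7\sigma^2)$. There are at least $2m^2/9$ pairs, so
$$\mathbb P\Big(\bigcup E_{ij}\Big)\ge\frac{2m^2}9\cdot0.6\cdot\frac{\beta^2h^2}{448\,\sigma^2}\ge\frac{\beta^2\kappa^2}{4000}=\delta .$$

*The transient.* Work on $E_{ij}$. The resolvent step is $x_k=\mathcal P_Q(z_k+\xi-\beta\Omega x_k)$. Consider $a\ne i,j$, and suppose by symmetry that $\xi_a>0$. Put $u_k=h-z_{k,a}$ and $v_k=\xi_a-\beta(\Omega x_k)_a\ge\eta$. Then $u_0=h$. While $|u_k|\le h$, we have $u_{k+1}=u_k-\lambda\min\{u_k,v_k\}$. Checking the cases $u_k\le v_k$ and $u_k>v_k$ gives
$$|u_{k+1}|\le|u_k|-\lambda'\min\{|u_k|,\eta\}.$$
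Hence, for all $k\ge k_0$, we have $|u_k|\le\eta$ and $x_{k,a}=z_a^*$.

During the first $k_0$ steps, coordinates $i$ and $j$ of $z_k$ move by at most $4\beta hm$ per step. So $|z_{k_0,i}|,|z_{k_0,j}|\le h/16$.

*The slow rotation.* Define the complex number $e_k=(z_k-z^*)_i+\mathrm i\,(z_k-z^*)_j$. Then $h/16\le|e_{k_0}|<h/2$. For $k\ge k_0$, the other coordinates of $x_k$ equal those of $z^*$, so the resolvent step is two-dimensional. Its unconstrained solution differs from $(z_i^*,z_j^*)$ by $e_k/(1-\mathrm i\beta)$. This point lies in $[-h,h]^2$ when $|e_k|<h/2$, and is then the actual solution. By induction,
$$e_{k+1}=\frac{1-(1-\lambda)\mathrm i\beta}{1-\mathrm i\beta}\,e_k\qquad(k\ge k_0).$$
The squared modulus of this factor is $1-\chi\beta^2/(1+\beta^2)$, which lies in $[e^{-\chi\beta^2},1)$. Also, $\|r_k\|\ge\beta|e_k|/\sqrt{1+\beta^2}$ for $k\ge k_0$. Since $\|r_k\|$ is nonincreasing, for all $k\ge0$,
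$$\|r_k\|\ge c_1e^{-\chi\beta^2k/2},\qquad c_1=\frac{\beta h}{16\sqrt{1+\beta^2}} .$$
This is the first claim. It implies $\chi N_\varepsilon\ge\kappa^2\log(c_1/\varepsilon)/(2000\,\delta)$ with probability at least $\delta$, and the second claim follows. ∎
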